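# ASYMPTOTIC NORMALITY FOR ALMOST EVERY LINEAR COST IN LIPSCHITZ TWO-STAGE STOCHASTIC PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the second stage of a stochastic mathematical program with equilibrium constraints (SMPEC) has several solutions, its value function is in general neither smooth nor convex. Known central limit theorems for sample solutions then rest on second order hypotheses which are hard to verify. We show that no such hypothesis is needed for Lebesgue almost every linear first stage cost. First, let the feasible set be compact, the distribution arbitrary, and the recourse function Lipschitz with a square integrable modulus. Then every local minimizer satisfies a second order sufficient condition, and the sample minimizers over a small neighborhood are asymptotically normal (possibly with singular covariance), efficient, and consistently bootstrapped. Second, suppose also that the data are definable, for instance semialgebraic, that the generalized gradients have a square integrable bound, and that the random vector has a density, however irregular. Then there are finitely many stationary points, and all sample stationary points, saddle points included, admit a uniform Gaussian first order expansion. Both results apply to SMPECs under inf-compactness, a standard constraint qualification and a moment condition. The influence function is then given by the M-multipliers of the second stage problem.

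**Key words.** stochastic mathematical program with equilibrium constraints, second order conditions, central limit theorem, sample average approximation, M-multipliers, o-minimal structures

**AMS subject classifications.** 90C15, 90C31, 90C33, 62F12

## 1. Introduction.

We are concerned with the statistical error made when the two-stage program

$$
\min_{x\in X}\ \varphi_c(x):=\langle c,x\rangle+f_1(x)+\mathbb E[v(x,\xi)] \tag{1.1}
$$

is solved by sampling. Here $X\subset\mathbb R^n$ is nonempty and compact, $c\in\mathbb R^n$, and $\xi$ is a random vector with law $P$ on $\Xi\subset\mathbb R^d$. In our main application, $v(x,\xi)$ is the optimal value of

$$
\min_{y,z}\ f_2(x,y,z,\xi)\quad\text{s.t.}\quad 0\in F(x,y,z,\xi)+\mathcal N_{\mathcal C}(z),\qquad \psi(x,y,z,\xi)\le0, \tag{1.2}
$$

where $\mathcal N_{\mathcal C}$ is the limiting normal cone to a closed set $\mathcal C$. Given independent samples $\xi_1,\dots,\xi_N$ from $P$, the sample average approximation (SAA) of (1.1) is

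$$
\min_{x\in X}\ \varphi_{c,N}(x):=\langle c,x\rangle+f_1(x)+\frac1N\sum_{i=1}^Nv(x,\xi_i). \tag{1.3}
$$

One may think of $x$ as the capacities built by a market leader and of $c$ as their unit prices. The function $v(\cdot,\xi)$ has kinks where a constraint becomes active and where the best equilibrium changes. The two kinds of kinks may point in opposite directions, and taking expectations need not remove them.

Xu and Ye [26] derived first order necessary conditions for (1.1)–(1.2) which allow multiple second stage solutions, and proposed them as a basis for analyzing the stationary points of (1.3). Consistency of sample stationary points was proved by Ralph and Xu [19] for ordinary two-stage programs and by Tian and Royset [22] for definable integrands. Qi, Cui, Liu, and Pang [18] found the limit law of stationary values for a piecewise affine class. To construct confidence regions for the decision, however, one needs the limit law of the solutions themselves.

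The available theorems of that kind assume a good deal at the unknown solution. The classical theory of M-estimation requires almost sure differentiability of the integrand there and a nonsingular second order expansion of its mean; see [23, Theorem 5.23] and, for a minimum of smooth branches, Pollard [17]. Shapiro [21] and King and Rockafellar [14] treat constraints under smoothness and second order regularity conditions.

The closest work is that of Davis, Drusvyatskiy, and Jiang [8]. They prove asymptotic normality and optimality of SAA when the sampled part of the problem is smooth and the solution depends smoothly on a linear perturbation. The latter property is generic when the *expected* problem is semialgebraic; see also [10]. But the expectation of a semialgebraic function is known to be definable only for special distributions [6].

We prove that asymptotic normality holds for almost every $c$ with no smoothness or second order hypothesis on the expectation. To our knowledge the following results are new, apart from the ingredients credited below.

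- For a Lipschitz integrand with a square integrable modulus, any $P$, and almost every $c$, each local minimizer carries a subspace along which the objective has a positive definite second order expansion. Almost every $v(\cdot,\xi)$ is differentiable along this subspace (Theorem 3.3 and Proposition 3.4).
- Under the same hypotheses, sample minimizers are asymptotically normal and efficient, their excess cost is of order $1/N$, and the bootstrap is consistent (Theorem 3.6).
- For definable data with square integrable generalized gradients, any density, and almost every $c$, the stationary set is finite, and a linear expansion holds for *all* sample stationary points at once (Theorem 4.2). The main tool is a covering theorem for expectations of definable mappings (Theorem 4.3).
- For SMPECs satisfying Assumption 5.1, we express the influence function through M-multipliers (Theorem 5.2).

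Obtaining generic quadratic growth from Alexandrov's theorem is a known device; see, e.g., [4]. The differentiability of a Lipschitz function along the tangent spaces of an inner mapping is the idea behind the chain rule of Ambrosio and Dal Maso [1]. Our covering theorem combines Haussler's packing argument [12] with a Mayer–Vietoris count of the kind used in [3].

Section 2 collects the tools. Section 3 treats local minimizers, section 4 stationary points, and section 5 equilibrium constraints. Section 6 discusses the limits of the results.

## 2. Preliminary definitions and results.

### 2.1. Notation.

We write $P_N$ for the empirical measure, $Pu:=\int u\,dP$, and $\mathbb G_N:=\sqrt N(P_N-P)$. The symbols $o_P$ and $O_P$ refer to outer probability where necessary. Expectations of sets are Aumann integrals, and $\operatorname{co}$ denotes the convex hull. The least number of closed balls of radius $\delta$ centered in $A$ which cover $A$ is $\operatorname{cov}(A,\delta)$. "Almost every $c$" refers to Lebesgue measure; the exceptional set may depend on all other data, including $P$.

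### 2.2. Almost everywhere differentiability.

**Proposition 2.1.**

(i) (Alexandrov, Mignot [20, Theorems 12.65 and 13.51].) *Let $\vartheta:\mathbb R^n\to\mathbb R$ be concave. For almost every $c$, it is differentiable at $c$ and there is a symmetric positive semidefinite $H$ such that*
$$\vartheta(c+b)=\vartheta(c)+\langle\nabla\vartheta(c),b\rangle-\tfrac12\langle Hb,b\rangle+o(\|b\|^2),$$
*and all supergradients at $c+b$ equal $\nabla\vartheta(c)-Hb+o(\|b\|)$.*

(ii) (Stepanov [11, 3.1.9].) *A mapping $u$ is differentiable at almost every $w$ for which $\|u(w')-u(w)\|=O(\|w'-w\|)$ as $w'\to w$.*

(iii) ([25].) *For a mapping from an open subset of $\mathbb R^n$ into $\mathbb R^n$, the points at which the derivative exists and is singular have a null image.*

### 2.3. Definable sets.

In sections 4 and 5, *definable* refers to a fixed o-minimal structure on the real field; the reader may substitute "semialgebraic." We use cell decomposition, definable choice and the basic properties of dimension [9], together with the following facts.

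- **(D1)** A definable family of sets has finite Vapnik–Chervonenkis (VC) dimension and finitely many homeomorphism types [9, Chapters 5 and 9].
- **(D2)** A closed definable set $K$ has a finite partition into definable manifolds such that $\mathcal N_K(x)$ is orthogonal to the manifold containing $x$ [5, Proposition 4].
- **(D3)** Let $(Z_\theta)$ be a definable family of subsets of $\mathbb R^k$ of dimension less than $k$. Each $Z_\theta$ is covered by a bounded number of graphs, in suitable orthonormal coordinates, of uniformly Lipschitz functions $\mathbb R^{k-1}\to\mathbb R$ which depend definably on $\theta$. This follows from the decomposition into L-regular cells with parameters [15, section 1] and McShane's extension formula.

We call $W'$ a *large subset* of an open definable set $W\subset\mathbb R^k$ if $W'\subset W$ is open and definable and $\dim(W\setminus W')<k$.

**Lemma 2.2** (general position). *Let $(Z_\theta)_{\theta\in\mathbb R^s}$ be a definable family of subsets of $W$ of dimension less than $k$. Let $\theta_1,\theta_2,\dots$ be independent with a common density. There is a large subset $W'$ such that each $w\in W'$ lies in $Z_{\theta_1}$ with probability zero. Almost surely, any $k$ of the sets $W'\cap Z_{\theta_i}$ have a finite intersection, and any $k+1$ have an empty intersection.*

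*Proof.* The set $\{(w,\theta):w\in Z_\theta\}$ has dimension less than $k+s$. Hence the points $w$ whose fiber has dimension $s$ form a set of dimension less than $k$. Removing its closure gives $W'$.

Let $A\subset W'$ be definable of dimension $j\ge0$. By Fubini's theorem, $A\cap Z_{\theta_1}$ almost surely has zero $j$-dimensional measure, and hence dimension less than $j$. Apply this successively, conditioning on the previous samples. ∎

### 2.4. Empirical processes.

Suppose that $|m_h-m_{h'}|\le\kappa\|h-h'\|$ for all $h,h'\in\mathbb R^n$. Symmetrization and chaining [24, Lemma 2.3.1 and Corollary 2.2.8] give, for $0<\delta\le R$,

$$
\mathbb E\sup_{\substack{\|h\|,\|h'\|\le R\\ \|h-h'\|\le\delta}}|\mathbb G_N(m_h-m_{h'})|\le C_n\,(P\kappa^2)^{1/2}\,\delta\sqrt{\log(3R/\delta)}. \tag{2.1}
$$

We also need the inequality underlying Haussler's packing lemma. The proof is Chazelle's version of Haussler's argument [12], [16, section 5.3].

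**Lemma 2.3.** *Let $Q$ be a probability measure and $\mathcal A$ a finite family of measurable sets of VC dimension at most $V\ge1$. Suppose that $Q(A\triangle A')\ge\delta$ for distinct $A,A'\in\mathcal A$. Let $T$ be the number of traces of $\mathcal A$ on $m=\lceil4V/\delta\rceil$ independent samples from $Q$. Then $|\mathcal A|\le2\,\mathbb E[T]$.*

*Proof.* Take $m+1$ samples and join two traces when they differ in exactly one coordinate. This graph has an orientation with out-degrees at most $V$ [12]. Weight each edge by the smaller of the multiplicities of its endpoints. The total weight is then at most $V|\mathcal A|$.

Condition on $m$ of the samples. The remaining one splits a class of $b$ sets with a common trace into parts of sizes $b_0$ and $b_1$, and
$$\mathbb E\min(b_0,b_1)\ge\mathbb E[b_0b_1]/b\ge\delta(b-1)/2.$$
Summing over classes and coordinates gives $V|\mathcal A|\ge\frac12(m+1)\delta\,(|\mathcal A|-\mathbb E[T])$, and the claim follows. ∎

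## 3. Local minimizers.

Nothing in this section is assumed to be definable, and $P$ is arbitrary.

*Assumption* 3.1. The function $f_1:X\to\mathbb R$ is lower semicontinuous, and $v(x,\cdot)$ is integrable for each $x\in X$. Each $v(\cdot,\xi)$ is Lipschitz on $X$ with modulus $\kappa(\xi)$, where $P\kappa^2<\infty$.

We extend $v(\cdot,\xi)$ to $\mathbb R^n$ with the same modulus by McShane's formula.

### 3.1. Second order optimality conditions.

A closed neighborhood $B$ of $\bar x$ is *isolating* if $\bar x$ is the only minimizer of $\varphi_c$ on $X\cap B$.

**Definition 3.2.** *A local minimizer $\bar x$ of (1.1) is nondegenerate if there are an isolating neighborhood $B$, a symmetric positive semidefinite matrix $H$ with range $U$, and a measurable $g:\Xi\to U$ with the following properties.*

(a) *As $b\to0$, the problem*
$$\min_{x\in X\cap B}\ \varphi_c(x)-\varphi_c(\bar x)+\langle b,x-\bar x\rangle$$
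*has optimal value $-\frac12\langle Hb,b\rangle+o(\|b\|^2)$, and all its solutions equal $\bar x-Hb+o(\|b\|)$.*

(b) *For $P$-almost every $\xi$,*
$$v(\bar x+h,\xi)=v(\bar x,\xi)+\langle g(\xi),h\rangle+o(\|h\|)\quad\text{as }h\to0\text{ in }U.$$

By compactness and lower semicontinuity, the solutions in (a) tend to $\bar x$ for every isolating $B$. Thus (a) holds for all isolating neighborhoods if it holds for one. Also, (a) gives $\operatorname{dist}(\bar x+h,X)=o(\|h\|)$ for $h\in U$. Thus (b) holds with the same $g$ for every extension of $v(\cdot,\xi)$ which is Lipschitz near $\bar x$. Clearly $\|g\|\le\kappa$ almost surely.

**Theorem 3.3** (generic nondegeneracy). *Let Assumption 3.1 hold. For almost every $c$, problem (1.1) has a unique global minimizer, and all its local minimizers are nondegenerate.*

*Proof.* Fix a closed ball $B$ with rational center and radius which meets $X$. The function $\vartheta(c):=\min_{X\cap B}\varphi_c$ is finite and concave, and every minimizer is a supergradient of $\vartheta$ at $c$. Choose a minimizer $x(c)$ for each $c$. By Proposition 2.1(i), there is a Borel set $A$ of full measure on which $x(c)=\nabla\vartheta(c)$ is the unique minimizer and the expansions in (a) hold with a Borel matrix $H(c)$. In particular,

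$$
x(c+b)=x(c)-H(c)b+o(\|b\|),\qquad c\in A. \tag{3.1}
$$

Fix $\xi$. By (3.1), the function $c\mapsto v(x(c),\xi)$ satisfies the hypothesis of Stepanov's theorem at every point of $A$. It is therefore differentiable almost everywhere. By (3.1) and the Lipschitz property, at each $c\in A$ where it is differentiable, the function

$$
b\mapsto v\big(x(c)-H(c)b,\xi\big) \tag{3.2}
$$

is differentiable at $0$. This means that $v(\cdot,\xi)$ is differentiable at $x(c)$ along the range of $H(c)$.

The set of $(c,\xi)\in A\times\Xi$ for which (3.2) is differentiable at $0$ is measurable, because differentiability of a continuous function can be tested on rational increments. By Fubini's theorem, for almost every $c$ property (b) holds at $x(c)$. The gradient $g$ is measurable as a limit of difference quotients.

Discard the exceptional sets of the countably many balls $B$. Every local minimizer minimizes $\varphi_c$ on $X\cap B$ for some such ball containing it in its interior, so it is nondegenerate. A ball containing $X$ gives uniqueness of the global minimizer. ∎

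Let $\bar x$ be nondegenerate and $B$ isolating. For $t>0$ put
$$q_t(h):=t^{-2}\big[\varphi_c(\bar x+th)-\varphi_c(\bar x)\big]\quad\text{if }\bar x+th\in X\cap B,$$
and $q_t(h):=+\infty$ otherwise. Property (a) says that, as $t\downarrow0$ and uniformly for bounded $b$,

$$
\min_h\{q_t(h)+\langle b,h\rangle\}=-\tfrac12\langle Hb,b\rangle+o(1),\quad\text{with minimizers }h_t(b)=-Hb+o(1). \tag{3.3}
$$

**Proposition 3.4** (second order conditions). *Let Assumption 3.1 hold and let $\bar x$ be nondegenerate.*

(i) *There is $\sigma>0$ such that $\varphi_c(x)\ge\varphi_c(\bar x)+\sigma\|x-\bar x\|^2$ on $X\cap B$.*

(ii) *As $t\downarrow0$, $q_t$ epi-converges to the function equal to $\frac12\langle H^\dagger h,h\rangle$ on $U$ and to $+\infty$ elsewhere, where $H^\dagger$ is the pseudoinverse.*

(iii) *If $f_1$ is differentiable at $\bar x$, then $H(c+\nabla f_1(\bar x)+Pg)=0$.*

*Proof.* Part (i). By (a), there is $L$ such that $\varphi_c(x)-\varphi_c(\bar x)\ge-\langle b,x-\bar x\rangle-L\|b\|^2$ for all small $b$ and all $x\in X\cap B$. Since $X$ is bounded, we may take $b=-\tau(x-\bar x)$ with a fixed small $\tau>0$.

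Part (ii). If $h_t\to h$, then (3.3) gives
$$\liminf_{t\downarrow0} q_t(h_t)\ge\sup_b\{-\langle b,h\rangle-\tfrac12\langle Hb,b\rangle\},$$
which is the stated function. For $h=-Hb$, the points $h_t(b)$ tend to $h$ and $q_t(h_t(b))\to\frac12\langle Hb,b\rangle$.

Part (iii). We have $t\,q_t(h_t(b))\to0$. By (b) and dominated convergence, the same limit equals $\langle c+\nabla f_1(\bar x)+Pg,-Hb\rangle$. ∎

### 3.2. The central limit theorem.

The next lemma shows that a random perturbation needs to be asymptotically linear only along $U$.

**Lemma 3.5.** *Let Assumption 3.1 hold, let $\bar x$ be nondegenerate, and let $t=t_N\downarrow0$. Let $Z_N$ be random continuous functions on $\mathbb R^n$ with $Z_N(0)=0$. Suppose that, for a constant $C$ and all $0<\delta\le R$,*

$$
\mathbb E\sup_{\substack{\|h\|,\|h'\|\le R\\ \|h-h'\|\le\delta}}|Z_N(h)-Z_N(h')|\le C\delta\sqrt{\log(3R/\delta)}. \tag{3.4}
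$$

*Suppose also that there are $\zeta_N=O_P(1)$ with $Z_N(h)=\langle\zeta_N,h\rangle+o_P(1)$ for each $h\in U$. If $h_N$ minimizes $q_t+Z_N$ up to $o_P(1)$, then*

$$
h_N=-H\zeta_N+o_P(1),\qquad q_t(h_N)=\tfrac12\langle H\zeta_N,\zeta_N\rangle+o_P(1),\qquad Z_N(h_N)=-\langle H\zeta_N,\zeta_N\rangle+o_P(1).
$$

*Proof.* Comparison with $h=0$ and Proposition 3.4(i) give
$$\sigma\|h_N\|^2\le q_t(h_N)\le-Z_N(h_N)+o_P(1).$$
Apply (3.4) with $\delta=R=2^{j+1}$. The probability that $|Z_N|$ exceeds $\sigma4^j/2$ somewhere on $\{2^j\le\|h\|\le2^{j+1}\}$ is $O(2^{-j})$, uniformly in $N$. Summing over large $j$ gives $h_N=O_P(1)$, and then $q_t(h_N)=O_P(1)$.

For each fixed $b\in\ker H$, (3.3) gives $-\langle b,h_N\rangle\le q_t(h_N)+o(1)$. Take for $b$ arbitrarily large positive and negative multiples of a basis of $\ker H$. We obtain $\operatorname{dist}(h_N,U)=o_P(1)$.

By (3.4) and a finite net argument, $Z_N-\langle\zeta_N,\cdot\rangle\to0$ in probability uniformly on bounded subsets of $U$. Using (3.4) again,

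$$
Z_N(h_N')=\langle\zeta_N,h_N'\rangle+o_P(1) \tag{3.5}
$$

whenever $h_N'=O_P(1)$ and $\operatorname{dist}(h_N',U)=o_P(1)$. This applies both to $h_N$ and to $h_t(\zeta_N)$. Comparing these two points and using (3.3), we find

$$
q_t(h_N)+\langle\zeta_N,h_N\rangle=-\tfrac12\langle H\zeta_N,\zeta_N\rangle+o_P(1). \tag{3.6}
$$

Now apply (3.3) at $\zeta_N+b$, with $b$ fixed, and subtract (3.6):
$$\langle b,h_N+H\zeta_N\rangle\ge-\tfrac12\langle Hb,b\rangle-o_P(1).$$
Taking $b=\pm\varepsilon e_i$ bounds each coordinate of $h_N+H\zeta_N$ by $\varepsilon\|H\|/2+o_P(1)$. Since $\varepsilon$ is arbitrary, the first assertion follows. The other two follow from (3.5) and (3.6). ∎

**Theorem 3.6** (generic asymptotic normality). *Let Assumption 3.1 hold. For almost every $c$, the following is true at every local minimizer $\bar x$ of (1.1). Let $H$ and $g$ be as in Definition 3.2, and let $\Sigma$ be the covariance matrix of $g(\xi)$. Let $B$ be an isolating neighborhood; for the global minimizer one may take $B=\mathbb R^n$. Let $x_N$ minimize $\varphi_{c,N}$ on $X\cap B$ up to $o_P(1/N)$.*

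(i) *We have*
$$\sqrt N(x_N-\bar x)=-H\,\mathbb G_Ng+o_P(1). \tag{3.7}$$
*Hence $\sqrt N(x_N-\bar x)$ converges in law to the centered normal distribution with covariance $H\Sigma H$.*

(ii) *Both $N[\varphi_c(x_N)-\varphi_c(\bar x)]$ and $N[\varphi_{c,N}(\bar x)-\varphi_{c,N}(x_N)]$ equal $\frac12\langle H\mathbb G_Ng,\mathbb G_Ng\rangle+o_P(1)$.*

(iii) *Let $x_N^*$ be defined like $x_N$ from a bootstrap sample of size $N$. The conditional law of $\sqrt N(x_N^*-x_N)$ converges weakly, in probability, to the limit in (i).*

(iv) *Let $s$ be bounded with $Ps=0$. As $t\downarrow0$, the minimizers on $X\cap B$ under the law $(1+ts)P$ equal $\bar x-tHP(sg)+o(t)$. Consequently $x_N$ is asymptotically efficient in the nonparametric model.*

*Proof.* Take $c$ as in Theorem 3.3, and put $m_{t,h}:=[v(\bar x+th,\cdot)-v(\bar x,\cdot)]/t$. Then $|m_{t,h}-m_{t,h'}|\le\kappa\|h-h'\|$. For $h\in U$, dominated convergence gives $m_{t,h}\to\langle g,h\rangle$ in $L^2(P)$.

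Parts (i) and (ii). With $t=N^{-1/2}$ and $\bar x+th\in X\cap B$,
$$N[\varphi_{c,N}(\bar x+th)-\varphi_{c,N}(\bar x)]=q_t(h)+\mathbb G_Nm_{t,h}.$$
The process $Z_N(h)=\mathbb G_Nm_{t,h}$ satisfies (3.4) by (2.1). For $h\in U$, the variance of $Z_N(h)-\langle\mathbb G_Ng,h\rangle$ tends to zero. Apply Lemma 3.5 with $\zeta_N=\mathbb G_Ng$.

Part (iii). Let $P_N^*$ be the bootstrap empirical measure and $Z_N(h)=\sqrt N(P_N^*-P)m_{t,h}$. Split $P_N^*-P$ into $P_N^*-P_N$ and $P_N-P$. For the first part, apply (2.1) and the variance bound conditionally on the sample, and then take expectations. This verifies the hypotheses of Lemma 3.5 with $\zeta_N=\sqrt N(P_N^*-P)g$. Subtracting (3.7) gives
$$\sqrt N(x_N^*-x_N)=-H\sqrt N(P_N^*-P_N)g+o_P(1).$$
The bootstrap is consistent for a mean [23, Theorem 23.4].

Part (iv). Apply Lemma 3.5, along any sequence $t\downarrow0$, to the deterministic functions $h\mapsto P(s\,m_{t,h})$ with $\zeta_N=P(sg)$. This gives the expansion. Thus the minimizer is a pathwise differentiable functional of $P$ with efficient influence function $-H(g-Pg)$. By (3.7) this is the influence function of $x_N$, so $x_N$ is efficient by [23, Lemma 25.23]. ∎

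## 4. Stationary points.

A numerical method applied to (1.3) usually returns only a stationary point. We now treat all such points. In this section $f_1$ is absorbed into $v$.

### 4.1. Statement of the result.

*Assumption* 4.1.

(a) The sets $X$ and $\Xi$, the function $v$, and a mapping $D:X\times\Xi\rightrightarrows\mathbb R^n$ are definable. Each $D(\cdot,\xi)$ has nonempty values and a closed graph.

(b) For each $\xi$ and all definable curves $x(t)\in X$ and $g(t)\in D(x(t),\xi)$, we have $\frac{d}{dt}v(x(t),\xi)=\langle g(t),\dot x(t)\rangle$ for all but finitely many $t$.

(c) The function $\kappa(\xi):=1+\sup\{\|g\|:g\in D(x,\xi),\ x\in X\}$ is finite, and $P\kappa^2<\infty$.

(d) $P$ has a density on $\mathbb R^d$.

Condition (b) holds for the limiting and Clarke subdifferentials of a locally Lipschitz definable function [5]. By composition, the result below also covers definable images of laws with a density, among them all finitely supported laws. The true and sample stationary sets are

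$$
S:=\big\{x\in X:\ 0\in c+\mathbb E[\operatorname{co}D(x,\xi)]+\mathcal N_X(x)\big\}, \tag{4.1}
$$

$$
S_N:=\Big\{x\in X:\ 0\in c+\frac1N\sum_{i=1}^N\operatorname{co}D(x,\xi_i)+\mathcal N_X(x)\Big\}. \tag{4.2}
$$

Fix a definable selection $g(x,\xi)\in D(x,\xi)$.

**Theorem 4.2** (all stationary points). *Let Assumption 4.1 hold. For almost every $c$, the set $S$ is finite, and there are matrices $H_{\bar x}$, $\bar x\in S$, such that $H_{\bar x}D(\bar x,\xi)$ is almost surely a singleton and*

$$
\sup_{x\in S_N}\ \min_{\bar x\in S}\ \big\|\sqrt N(x-\bar x)+H_{\bar x}\,\mathbb G_Ng(\bar x,\cdot)\big\|\to0\quad\text{in probability}, \tag{4.3}
$$

*where $\sup\emptyset=0$. In particular, if $x_N\in S_N$ converges in probability to a point $\bar x$, then $\bar x\in S$ and $\sqrt N(x_N-\bar x)$ has a centered normal limit.*

The difficulty is that the expected gradient is in general neither definable nor Lipschitz. A continuous mapping may send its null set of nondifferentiability points onto a set of costs of positive measure. The next theorem rules this out.

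### 4.2. A covering theorem for expectations.

**Theorem 4.3.** *Let $W\subset\mathbb R^k$, $k\ge1$, be bounded, open and definable, and let $P$ have a density. Let $Y:W\times\Xi\to\mathbb R^q$ be definable with $|Y_j|\le\kappa$ for all $j$, where $\kappa\ge1$ is definable and integrable. Put $\bar Y(w):=\mathbb E[Y(w,\xi)]$. There are a large subset $W'$ and a finite, absolutely continuous measure $\mu$ on $W'$ such that*

(i) *$w\mapsto Y(w,\cdot)$ is continuous from $W'$ to $L^1(P)$;*

(ii) *$\bar Y$ is differentiable almost everywhere;*

(iii) *for every definable open set $O\subset W'$,*
$$\limsup_{\delta\downarrow0}\ \delta^k\operatorname{cov}(\bar Y(O),\delta)\le\mu(O). \tag{4.4}$$

*Proof.* Let $Q$ be the law of $\theta=(\xi,\lambda,\tau)$ with independent components, where $\xi$ has law $\kappa P/P\kappa$, $\lambda$ is uniform on $(-1,1)$, and $\tau$ is uniform on $(0,q)$. This law has a density. Put
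$$A_\theta:=\{w\in W:Y_{\lceil\tau\rceil}(w,\xi)>\lambda\kappa(\xi)\},\qquad Z_\theta:=W\cap\operatorname{bd}A_\theta.$$
The sets $Z_\theta$ form a definable family, are closed in $W$, and have dimension less than $k$. Let $\rho(w,w')$ be the probability that $A_\theta$ contains exactly one of $w,w'$. Integration in $\lambda$ and $\tau$ gives

$$
\sum_{j=1}^q\mathbb E|Y_j(w,\xi)-Y_j(w',\xi)|=2q\,(P\kappa)\,\rho(w,w'). \tag{4.5}
$$

Take $W'$ from Lemma 2.2, and define a measure on $W'$ by
$$\mu_0(E):=\mathbb E\,\#\big(E\cap Z_{\theta_1}\cap\dots\cap Z_{\theta_k}\big).$$
The intersection is almost surely finite. When it is finite, its points are the values of a bounded number of definable partial mappings of $(\theta_1,\dots,\theta_k)$. Hence $\mu_0$ is finite.

Each of these mappings is $C^1$ off a null set. The part of its domain where the rank is less than $k$ has an image of dimension less than $k$. Remove the closures of these images from $W'$. Where the rank is $k$, preimages of null sets are null. Thus $\mu_0$ is absolutely continuous on the reduced set $W'$.

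Part (i). For $w\in W'$, almost surely $w\notin Z_\theta$, so the indicator of $A_\theta$ is constant near $w$. Hence $\rho(w,w')\to0$ as $w'\to w$, and (4.5) applies.

Part (ii). Cover $Z_\theta$ by Lipschitz graphs as in (D3). Lift the Lebesgue measure of a large ball of $\mathbb R^{k-1}$ to each graph, add the lifted measures, and average over $\theta$. This gives a finite measure $\nu$ on $\mathbb R^k$.

Let $r=\|w'-w\|$ be small. If $A_\theta$ separates $w$ and $w'$, then $Z_\theta$ meets the segment between them. One of the graphs then has mass at least a fixed multiple of $r^{k-1}$ in the ball $B(w,2r)$. Therefore
$$\rho(w,w')\le Cr^{1-k}\,\nu(B(w,2r)).$$
For Lebesgue almost every $w$ we have $\nu(B(w,2r))=O(r^k)$. Now apply (4.5) and Stepanov's theorem.

Part (iii). Draw $\theta_1,\dots,\theta_m$, and put $Z_i:=O\cap Z_{\theta_i}$ and $Z_I:=\bigcap_{i\in I}Z_i$. Let $\beta^j$ denote the dimension of the $j$th rational cohomology group with compact supports. For an open subset of $\mathbb R^k$, $\beta^k$ is the number of connected components. Apply the exact sequence of the closed subset $\bigcup_iZ_i$ of $O$, and then the Mayer–Vietoris sequence repeatedly:

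$$
\beta^k\Big(O\setminus\bigcup_iZ_i\Big)\le\beta^k(O)+\beta^{k-1}\Big(\bigcup_iZ_i\Big)\le\beta^k(O)+\sum_{\ell=1}^k\ \sum_{|I|=\ell}\beta^{k-\ell}(Z_I).
$$

By (D1), each term is bounded by a constant which does not depend on the samples. For $|I|=k$, the set $Z_I$ is almost surely finite, so $\mathbb E\,\beta^0(Z_I)=\mu_0(O)$. The expected number of components of $O\setminus\bigcup_iZ_i$ is therefore at most

$$
m^k\mu_0(O)+C_O\,m^{k-1}. \tag{4.6}
$$

Let $\mathcal P\subset O$ be finite and $\delta$-separated for $\rho$. Apply Lemma 2.3 to the sets $\{\theta:w\in A_\theta\}$, $w\in\mathcal P$. By (D1), their VC dimension has a bound $V$ which depends on neither $\mathcal P$ nor $O$. Almost surely $\mathcal P$ misses all the $Z_i$, and points in the same component of $O\setminus\bigcup_iZ_i$ have the same trace. Thus $|\mathcal P|$ is at most twice (4.6), with $m=\lceil4V/\delta\rceil$.

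By (4.5), a maximal such $\mathcal P$ yields a cover of $\bar Y(O)$ by balls of radius $2q(P\kappa)\delta$. The second term of (4.6) disappears in the limit (4.4). Hence (4.4) holds with $\mu=C\mu_0$, where $C$ is independent of $O$. ∎

### 4.3. Generic nondegeneracy on strata.

We partition $X$ into finitely many points and finitely many *pieces* $M=p(W)$. Here $W\subset\mathbb R^k$ is bounded, open and definable, $k\ge1$, and $p$ is a definable $C^2$ embedding. Let $\Pi(w)$ be the orthogonal projector onto the tangent space of $M$ at $p(w)$, and put
$$G(w,\xi):=\Pi(w)g(p(w),\xi),\qquad\bar G(w):=\mathbb E[G(w,\xi)].$$

**Lemma 4.4.** *Under Assumption 4.1, the partition can be chosen so that each piece has the following properties.*

(a) *$\Pi(w)\mathcal N_X(p(w))=\{0\}$ for all $w\in W$.*

(b) *The sets $E_\xi:=\{w\in W:\Pi(w)D(p(w),\xi)\ne\{G(w,\xi)\}\}$ satisfy the conclusions of Lemma 2.2 with $W'=W$.*

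(c) *The mapping $Y=(G,\Pi)$ satisfies the conclusions of Theorem 4.3 with $W'=W$.*

*Proof.* Begin with the manifolds of (D2); all their submanifolds satisfy (a). Decompose them into $C^2$ cells, and consider a cell $p(W)$ of dimension $k\ge1$.

We claim that $\dim E_\xi<k$ for every $\xi$. Otherwise there are a definable selection $g'(w)\in D(p(w),\xi)$ and an index $i$ such that
$$\langle g'(w)-g(p(w),\xi),\partial_ip(w)\rangle\ne0$$
on an open set. This contradicts Assumption 4.1(b) along a segment in the $i$th coordinate direction.

Lemma 2.2 and Theorem 4.3 now give (b) and (c) on a large subset of $W$. The remainder has smaller dimension. Decompose it into cells and repeat. ∎

On a piece, define the tangential gradient of the objective,
$$T_c(w):=\Pi(w)c+\bar G(w).$$
It is continuous by Theorem 4.3(i).

**Proposition 4.5.** *For almost every $c$, the mapping $T_c$ has finitely many zeros. At each zero it is differentiable with an injective derivative. Moreover, there is $\sigma>0$ such that*

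$$
\|T_c(w)\|\ge\sigma\min\{1,\operatorname{dist}(w,T_c^{-1}(0))\}\qquad\text{for all }w\in W. \tag{4.7}
$$

*Proof.* Fix $R>0$ and consider only $\|c\|\le R$. For a definable open set $O\subset W$, let $\Lambda(O)$ be the set of such $c$ with $\inf_O\|T_c\|=0$. Cover $\bar Y(O)$ by balls of radius $\delta$ centered at points $\bar Y(w_i)$. Each $c\in\Lambda(O)$ satisfies
$$\|\Pi(w_i)c+\bar G(w_i)\|\le(R+2)\delta$$
for some $i$. Since $\Pi(w_i)$ is a projector of rank $k$, this confines $c$ to a set of volume at most $C_R\delta^k$. By (4.4),

$$
\operatorname{vol}\Lambda(O)\le C_R\,\mu(O). \tag{4.8}
$$

We now discard three null sets.

First, the sets $O_j:=\{w\in W:\operatorname{dist}(w,\operatorname{bd}W)<1/j\}$ decrease to the empty set, so $\mu(O_j)\to0$. By (4.8), for almost every $c$ the norm of $T_c$ is bounded away from zero outside a compact subset of $W$.

Second, the nondifferentiability points of $\bar G$ form a null set. As $\mu$ is absolutely continuous, they lie in an open set $O$ with $\mu(O)$ arbitrarily small. Write $O$ as an increasing union of definable open sets. By (4.8), the costs for which $T_c$ has a zero in $O$ form a set of measure at most $C_R\mu(O)$. Thus, for almost every $c$, $T_c$ is differentiable at all its zeros.

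Third, let the columns of $J(w)$ be a local $C^1$ frame of the normal space of $M$; countably many such frames suffice. Put
$$\Phi(w,u):=J(w)u-\bar G(w),\qquad u\in\mathbb R^{n-k}.$$
Then $T_c(w)=0$ if and only if $c=\Phi(w,u)$ for some $u$. At such a point where $\bar G$ is differentiable, differentiating the identity $T_{\Phi(w,u)}(w)=0$ gives
$$\nabla T_c(w)+\Pi(w)\nabla_w\Phi(w,u)=0.$$
If $\nabla T_c(w)\eta=0$ with $\eta\ne0$, then $\nabla_w\Phi(w,u)\eta$ lies in the range of $J(w)$, so $\nabla\Phi(w,u)$ is singular. By Proposition 2.1(iii), this happens only for a null set of $c$.

For the remaining $c$, the zeros are isolated and form a compact set, so they are finite in number. Estimate (4.7) holds near each zero by injectivity of the derivative. It holds elsewhere by continuity and the first step. Finally, let $R\to\infty$ along the integers. ∎

### 4.4. Proof of Theorem 4.2.

Take $c$ for which Proposition 4.5 holds on every piece. Let $S'$ consist of the single points of the partition and the points $p(\bar w)$ with $T_c(\bar w)=0$. This set is finite. If $p(w)\in S$, apply $\Pi(w)$ to (4.1). By Lemma 4.4(a) and (b), $T_c(w)=0$. Hence $S\subset S'$.

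At the single points of the partition put $H_{\bar x}=0$. Now fix a piece. Differentiating $\Pi T_c=T_c$ at a zero $\bar w$ shows that $\nabla T_c(\bar w)$ takes its values in the tangent space, and so is an isomorphism onto it. For $\bar x=p(\bar w)$ put

$$
H_{\bar x}:=\nabla p(\bar w)\,\nabla T_c(\bar w)^{-1}\,\Pi(\bar w). \tag{4.9}
$$

By Lemma 4.4(b), $H_{\bar x}D(\bar x,\xi)$ is almost surely a singleton.

Let $p(w)\in S_N$, and apply $\Pi(w)$ to (4.2). Almost surely, no $w$ lies in more than $k$ of the sets $E_{\xi_i}$. Hence

$$
\big\|\sqrt N\,T_c(w)+\mathbb G_NG(w,\cdot)\big\|\le\frac{2k}{\sqrt N}\max_{i\le N}\kappa(\xi_i)=o_P(1), \tag{4.10}
$$

where the last step uses $P\kappa^2<\infty$. This estimate and those below are uniform over all such $w$.

By (D1), the coordinates of the functions $G(w,\cdot)$ form Borel parametrized VC-subgraph classes with the square integrable envelope $\kappa$. They are therefore Donsker [24, Theorems 2.5.2 and 2.6.7]. In particular, $\sup_w\|\mathbb G_NG(w,\cdot)\|=O_P(1)$.

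If $T_c$ has no zero, then (4.7) and (4.10) show that the piece misses $S_N$ with probability tending to one. Otherwise they give $w-\bar w=O_P(N^{-1/2})$, where $\bar w$ is the zero nearest to $w$.

The mapping $w\mapsto G(w,\cdot)$ is continuous into $L^1(P)$ and dominated by $\kappa$, so it is continuous into $L^2(P)$. Asymptotic equicontinuity allows us to replace $\mathbb G_NG(w,\cdot)$ by $\mathbb G_NG(\bar w,\cdot)$ in (4.10). Linearizing $T_c$ and $p$ at $\bar w$ gives
$$\sqrt N\big(p(w)-\bar x\big)=-H_{\bar x}\,\mathbb G_Ng(\bar x,\cdot)+o_P(1).$$
This proves (4.3) with $S'$ in place of $S$.

It remains to exclude the points $\bar x\in S'\setminus S$. Let $D^r(\xi)$ be the convex hull of the union of the sets $D(x,\xi)$ over $x\in X$ with $\|x-\bar x\|\le r$. By closedness of the graph and dominated convergence, $\mathbb E[D^r]\to\mathbb E[\operatorname{co}D(\bar x,\xi)]$ in the Hausdorff distance as $r\downarrow0$.

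The graph of $\mathcal N_X$ is closed and $\bar x\notin S$. Hence there is $r>0$ such that $-c-\mathbb E[D^r]$ is at distance at least $r$ from $\mathcal N_X(x)$ for all $x\in X$ with $\|x-\bar x\|\le r$. Apply the strong law for random compact sets [2] to $D^r$. Almost surely, $S_N$ contains no such $x$ for large $N$. ∎

## 5. The case of equilibrium constraints.

We return to (1.2). Write $u=(y,z)$, and put the constraints in the form
$$\Theta(x,u,\xi):=(\psi,\,z,\,-F)\in K:=\mathbb R^{\dim\psi}_-\times\operatorname{gph}\mathcal N_{\mathcal C}.$$
Let $L:=f_2+\langle\lambda,\Theta\rangle$ be the Lagrangian and $\Gamma(x,\xi)$ the set of global solutions of (1.2). An *M-multiplier* at $u$ is a vector $\lambda\in\mathcal N_K(\Theta)$ with $\nabla_uL=0$. The no nonzero abnormal multiplier constraint qualification (NNAMCQ) says that $\lambda\in\mathcal N_K(\Theta)$ and $\nabla_u\Theta^T\lambda=0$ imply $\lambda=0$. Following [26], put
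$$\Psi(x,\xi):=\{\nabla_xL(x,u,\lambda,\xi):\ u\in\Gamma(x,\xi),\ \lambda\text{ an M-multiplier at }u\}.$$

### 5.1. The influence function.

*Assumption* 5.1.

(a) The function $f_1$ is $C^1$, and $f_2,F,\psi$ are $C^1$ in $(x,u)$ for each $\xi$. For $x\in X$ and $\xi\in\Xi$, problem (1.2) is feasible, its level sets are bounded locally uniformly in $x$, and NNAMCQ holds at every $u\in\Gamma(x,\xi)$.

(b) Each $v(x,\cdot)$ is integrable. A square integrable function of $\xi$ bounds both the Lipschitz modulus of $v(\cdot,\xi)$ on $X$ and the norms of the elements of $\Psi(x,\xi)$, $x\in X$.

Under (a), $v(\cdot,\xi)$ is Lipschitz near each $x\in X$ and $\emptyset\ne\partial_xv\subset\Psi$; see [26, Proposition 2.15] and [20, Theorem 10.13]. With $D=\nabla f_1+\Psi$, the inclusion in (4.1) is the optimality condition of [26, Theorem 3.7(i)] with two changes. The first stage constraints are represented by $\mathcal N_X$, and $\Psi$ is enlarged to its convex hull.

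**Theorem 5.2.** *Let Assumption 5.1 hold. The following statements are true for almost every $c$.*

(i) *Every local minimizer $\bar x$ of (1.1)–(1.2) is nondegenerate and satisfies the conclusions of Theorem 3.6. For almost every $\xi$ and every $u\in\Gamma(\bar x,\xi)$, there is an M-multiplier $\lambda$ at $u$ such that*
$$Hg(\xi)=H\nabla_xL(\bar x,u,\lambda,\xi). \tag{5.1}$$

(ii) *Suppose also that $X,\Xi,\mathcal C,f_1,f_2,F,\psi$ are definable and that $P$ has a density. Then the conclusions of Theorem 4.2 hold with $D=\nabla f_1+\Psi$, and the influence function does not depend on the choice of second stage solution or M-multiplier. Any sequence of sample stationary points which converges in probability to a local minimizer differs by $o_P(N^{-1/2})$ from the efficient estimator of Theorem 3.6.*

*Proof.* Part (i). Assumption 3.1 holds, so only (5.1) needs proof. Fix $\xi$ for which Definition 3.2(b) holds, and let $u\in\Gamma(\bar x,\xi)$. By [20, Proposition 8.5], there is a $C^1$ function $\chi$ on a neighborhood of $0$ in $U$ with
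$$\chi(0)=v(\bar x,\xi),\qquad\nabla\chi(0)=g(\xi),\qquad\chi(h)\le v(\bar x+h,\xi).$$
Then $(0,u)$ is a local minimizer of $f_2(\bar x+h,u',\xi)-\chi(h)$ subject to $h\in U$ and $\Theta(\bar x+h,u',\xi)\in K$. NNAMCQ implies the qualification condition of [20, Theorem 6.14]. Hence there is $\lambda\in\mathcal N_K(\Theta)$ with $\nabla_uL=0$ and $\nabla_xL-g(\xi)\perp U$. This is (5.1).

Part (ii). We verify Assumption 4.1 for $f_1+v$. The mappings $v$ and $\Psi$ are definable, since they are given by first order formulas.

For closedness of the graph, fix $\xi$, let $x_j\to x$ in $X$, and let $\lambda_j$ be an M-multiplier at $u_j\in\Gamma(x_j,\xi)$. The $u_j$ are bounded. Their cluster points lie in $\Gamma(x,\xi)$, because $K$ is closed and $v(\cdot,\xi)$ is continuous. The $\lambda_j$ are bounded, since otherwise a cluster point of $\lambda_j/\|\lambda_j\|$ would violate NNAMCQ. As $\mathcal N_K$ has a closed graph, cluster points of $(u_j,\lambda_j)$ are again pairs of a solution and an M-multiplier.

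For the chain rule we adapt the envelope argument known for definable nonlinear programs [7]. Given definable curves $x(t)$ and $g(t)\in\Psi(x(t),\xi)$, choose $u(t)$ and $\lambda(t)$ definably with $g(t)=\nabla_xL$. For all but finitely many $t$,
$$\frac d{dt}v=\langle\nabla_xf_2,\dot x\rangle+\langle\nabla_uf_2,\dot u\rangle=\langle g,\dot x\rangle-\Big\langle\lambda,\frac d{dt}\Theta\Big\rangle.$$
The curve $\Theta$ lies piecewise in the manifolds given by (D2) for $K$. The last term therefore vanishes for all but finitely many $t$. Thus Theorem 4.2 applies.

Finally, let $\bar x$ be a local minimizer, and let $\hat x_N$ minimize $\varphi_{c,N}$ exactly on an isolating neighborhood. With probability tending to one, $\hat x_N$ is interior to that neighborhood. It then belongs to $S_N$ by the sum rule for limiting subdifferentials. Applying (4.3) to $\hat x_N$ and to the given sequence proves the last assertion. ∎

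### 5.2. Examples.

*Example* 5.3 (switching between equilibria changes the variance). Let $X$ be a compact interval and $f_1=0$. Let $\xi$ have a finite second moment and a density $\pi$, and put
$$v(x,\xi)=\min\{\tfrac12(x-\xi+1-2z)^2:\ 0\le z\perp1-z\ge0\}=\tfrac12(|x-\xi|-1)^2.$$
Both parts of Theorem 5.2 apply. The expectation has derivative $x-\mathbb E[\xi]+1-2P(\xi\le x)$. For almost every $c$, an interior stationary point therefore has $H_{\bar x}=1/(1-2\pi(\bar x))$. Each smooth branch of $v$ has second derivative $1$. Averaging the Hessians of the branches thus gives the wrong value of $H_{\bar x}$ whenever $\pi(\bar x)>0$, while the bootstrap remains valid at local minimizers.

*Example* 5.4 (the Lipschitz property cannot be dropped). Let $X=[0,1]$, $f_1(x)=x^2/2$, and let $\xi$ be uniform on $[0,1]$. Put
$$v(x,\xi)=\min\{-z:\ 0\le z\perp1-z\ge0,\ z(\xi-x)\le0\}=-\mathbb 1_{\{\xi\le x\}}.$$
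The data are semialgebraic, but NNAMCQ fails at $x=\xi$. For every $c\in(0,1)$, the sample minimizer converges to $1-c$ at the rate $N^{-1/3}$ with a non-Gaussian limit [13].

## 6. Final comments.

An exceptional set of costs is unavoidable. For $X=[0,1]$, $f_1=0$, $v=(x-\xi)^2/2$ and $c=\mathbb E[\xi]$, the limit is the positive part of a normal variable. Theorem 3.6 shows that, under Assumption 3.1, non-Gaussian limits and rates slower than $N^{-1/2}$ occur for sample minimizers only on a null set of costs. It does not decide whether a given cost is exceptional, and the convergence is not asserted to be uniform in $c$.

Definability cannot simply be omitted from Theorem 4.2. If $v$ is a deterministic function on $[0,1]$ whose derivative is one coordinate of a Peano curve, then $S$ is infinite for an interval of costs. We do not know whether Theorem 4.2 holds for every distribution. Note also that $\Psi$ is built from global second stage solutions; our results do not cover the weaker condition in which these are replaced by arbitrary M-stationary points.

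## REFERENCES

[1] L. Ambrosio and G. Dal Maso, *A general chain rule for distributional derivatives*, Proc. Amer. Math. Soc., 108 (1990), pp. 691–702.

[2] Z. Artstein and R. A. Vitale, *A strong law of large numbers for random compact sets*, Ann. Probab., 3 (1975), pp. 879–882.

[3] S. Basu, R. Pollack, and M.-F. Roy, *On the Betti numbers of sign conditions*, Proc. Amer. Math. Soc., 133 (2005), pp. 965–974.

[4] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

[5] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[6] J. Bolte, T. Le, and E. Pauwels, *Subgradient sampling for nonsmooth nonconvex minimization*, SIAM J. Optim., 33 (2023), pp. 2542–2569.

[7] J. Bolte, E. Pauwels, and C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, arXiv:2603.26503, 2026.

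[8] D. Davis, D. Drusvyatskiy, and L. Jiang, *Asymptotic normality and optimality in nonsmooth stochastic approximation*, Ann. Statist., 52 (2024), pp. 1485–1508.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[10] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[11] H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.

[12] D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995), pp. 217–232.

[13] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), pp. 191–219.

[14] A. J. King and R. T. Rockafellar, *Asymptotic theory for solutions in statistical estimation and stochastic programming*, Math. Oper. Res., 18 (1993), pp. 148–162.

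[15] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math., 43 (2006), pp. 137–177.

[16] J. Matoušek, *Geometric Discrepancy*, Springer, Berlin, 1999.

[17] D. Pollard, *A central limit theorem for k-means clustering*, Ann. Probab., 10 (1982), pp. 919–926.

[18] Z. Qi, Y. Cui, Y. Liu, and J.-S. Pang, *Statistical analysis of stationary solutions of coupled nonconvex nonsmooth empirical risk minimization*, arXiv:1910.02488, 2019.

[19] D. Ralph and H. Xu, *Convergence of stationary points of sample average two-stage stochastic programs: A generalized equation approach*, Math. Oper. Res., 36 (2011), pp. 568–592.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[21] A. Shapiro, *Asymptotic properties of statistical estimators in stochastic programming*, Ann. Statist., 17 (1989), pp. 841–858.

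[22] L. Tian and J. O. Royset, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[23] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[24] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[25] D. E. Varberg, *On differentiable transformations in $R^n$*, Amer. Math. Monthly, 73 (1966), pp. 111–114.

[26] H. Xu and J. J. Ye, *Necessary optimality conditions for two-stage stochastic programs with equilibrium constraints*, SIAM J. Optim., 20 (2010), pp. 1685–1715.
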